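# Zero-sum stochastic differential games with impulse controls: existence of the value through the time dependence of the costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-horizon zero-sum stochastic differential game in which both players use impulse controls. The data are bounded and uniformly continuous, the dynamics are Lipschitz, and no terminal impulse is profitable. Impulses translate the state, at costs that are subadditive, bounded away from zero and independent of the state. We show that the usual conditions relating the two players' costs at each fixed time can be replaced by a condition on how the costs move in time.

If the costs grow at most exponentially and their relative growth rates are strictly separated at almost every time, then the game has a value. This value is the unique bounded continuous viscosity solution of the Hamilton–Jacobi–Bellman–Isaacs equation, even if free loops exist at every time. For costs $p(t)c_0(\xi)$ and $q(t)\chi_0(\eta)$, with $p,q$ merely continuous, we introduce a distribution $\nu$ of the ratio $p/q$. Every such game has a value if $\nu$ is absolutely continuous, and some such game has none if $\nu$ has an atom. For purely fixed costs $p(t),q(t)$ and nontrivial cones of actions, the value exists for all data if and only if $\nu(\{1\})=0$.

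**AMS subject classifications:** 93E20, 49L25, 49N25, 49N70, 91A15

**Keywords:** stochastic differential game, impulse control, quasi-variational inequality, viscosity solution, time-dependent costs

## 1 Introduction

Consider a diffusion in $\mathbb R^n$ that two players displace by impulses:
$$
X_s=x+\int_t^s b(r,X_r)\,dr+\int_t^s\sigma(r,X_r)\,dW_r+\sum_{m\ge1}\xi_m1_{\{\tau_m\le s\}}\prod_{l\ge1}1_{\{\tau_m\ne\rho_l\}}+\sum_{l\ge1}\eta_l1_{\{\rho_l\le s\}},\tag{1.1}
$$
for $s\in[t,T]$, with $X_{t-}=x$. Player I chooses $u=(\tau_m,\xi_m)_m$, with actions in a convex cone $\mathcal U$. Player II chooses $v=(\rho_l,\eta_l)_l$, with actions in a convex cone $\mathcal V$. The product gives player II priority when both act at once. Player I maximizes, and player II minimizes,
$$
J(t,x,u,v)=\mathbb E\Big[\int_t^Tf(s,X_s)\,ds+g(X_T)-\sum_{\tau_m\le T}c(\tau_m,\xi_m)\prod_{l\ge1}1_{\{\tau_m\ne\rho_l\}}+\sum_{\rho_l\le T}\chi(\rho_l,\eta_l)\Big].\tag{1.2}
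$$
The basic question is whether the upper and lower values agree.

Cosso [5] proved that they do under two kinds of hypotheses. First, the costs are nonincreasing in time, as in Yong [16] and Tang and Yong [15]. Second, $\chi$ is strictly subadditive and, at every time $t$,
$$
\mathcal V\subset\mathcal U,\qquad c(t,\xi_1+\eta+\xi_2)\le c(t,\xi_1)-\chi(t,\eta)+c(t,\xi_2)-h_0(t),\qquad h_0(t)>0,\tag{1.3}
$$
for all $\xi_1,\xi_2\in\mathcal U$ and $\eta\in\mathcal V$. El Asri and Mazid [8], whose paper is our starting point, dropped the monotonicity in time and kept (1.3).

Perninge [12, 13] allows state-dependent jumps and costs, without monotonicity. He assumes, at every time, a quantitative version of the no-free-loop condition of switching games [7]: a sequence of impulses that nearly returns to its starting point cannot have nearly zero net cost. Related models include games with one impulse controller and precommitment [1], and infinite-horizon Markov games [3].

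These hypotheses exclude very ordinary costs. Take $\mathcal U=\mathcal V=\mathbb R$ and
$$
c(t,\xi)=e^{-r_1t}(2+|\xi|),\qquad \chi(t,\eta)=e^{-r_2t}(1+2|\eta|),\qquad |r_1-r_2|\,T<\log2.\tag{1.4}
$$
At every time some $\xi$ satisfies $c(t,\xi)=\chi(t,-\xi)$. This is a free loop, and it also violates (1.3).

We show that the time dependence of the costs can replace these hypotheses. All our results assume (H1)–(H4) of Section 2: bounded uniformly continuous data, Lipschitz dynamics, subadditive costs bounded away from zero, and no profitable terminal impulse. The two cones need not be related.

* **General costs (Theorem 1).** Suppose that the costs grow at most exponentially in time. Suppose also that, for almost every $t$, the rates $\partial_t\log c(t,\xi)$ and $\partial_t\log\chi(t,\eta)$ exist uniformly in the impulse and lie in two disjoint closed half-lines. Then the game has a value. This covers (1.4) whenever $r_1\neq r_2$.

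* **Product costs (Theorem 2, Corollary 1).** Let $c=p(t)c_0(\xi)$ and $\chi=q(t)\chi_0(\eta)$, with $p,q$ positive and continuous. Let $A$ be the set of times $t<T$ at which the lower right Dini derivatives $D_+p(t)$ and $D_+q(t)$ both exceed $-\infty$. With $\mathcal H^1$ denoting length in $\mathbb R^3$, define
$$
\nu(B)=\mathcal H^1\big(\{(t,p(t),q(t)):\ t\in A,\ p(t)/q(t)\in B\}\big).\tag{1.5}
$$
If $\nu$ is absolutely continuous, every game with profiles $(p,q)$ has a value. If $\nu$ has an atom, one of these games has none. When $p/q$ is piecewise monotone, they all have a value if and only if $p/q$ is constant on no interval.

* **Fixed costs (Theorem 3).** Let $c=p(t)$ and $\chi=q(t)$, and let both cones be nontrivial. Then the game has a value for all data if and only if $\nu(\{1\})=0$.

In each existence result, the value is the only bounded continuous viscosity solution of the Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation
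$$
\max\Big\{\min\big[-\partial_tV-\mathcal LV-f,\ V-H^c_{\sup}V\big],\ V-H^\chi_{\inf}V\Big\}=0,\qquad V(T,\cdot)=g.\tag{1.6}
$$

The results also identify what monotonicity in time contributes. For nonincreasing costs, (1.3) is needed only at almost every time. For general continuous costs, its failure on a Lebesgue-null set can destroy the value (Example 2).

The main step compares an upper approximation of the value at one time with a rescaled lower approximation at a slightly different time. If the relative cost has moved in between, neither obstacle can be active where the difference is largest. Comparison with translates and dilates is familiar from non-fattening criteria for fronts [2, 4]. We also borrow:

* chains of optimal impulses from [16, 5];
* strict sub- and supersolutions from [10];
* strategies on a time grid from [9];
* the regularization of [11];
* the one-sided Lipschitz decomposition behind the Denjoy–Young–Saks theorem [14].

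That commuting impulses make the priority rule irrelevant was observed in [13], under the no-free-loop condition.

Our setting has limits. We take $b,\sigma$ bounded, as in [5], whereas [8] allows linear growth. We do not treat the state-dependent impulses of [12, 13]. For general product costs we leave one case undecided: $\nu$ has no atom but is not absolutely continuous, and $p/q$ is not piecewise monotone.

Section 2 states the assumptions and Section 3 defines the game. Section 4 places both value functions between two discrete approximations. Section 5 does the same for solutions of (1.6). Section 6 closes the gap between the approximations. Section 7 proves the necessary conditions and gives examples.

## 2 Assumptions and formulation of the problem

Fix $T>0$ and nonempty convex cones $\mathcal U,\mathcal V\subset\mathbb R^n$. A *modulus* is a continuous nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$. We write $\|\cdot\|$ for the supremum norm and BUC for "bounded and uniformly continuous". The following assumptions hold throughout.

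**(H1)** The coefficients $b:[0,T]\times\mathbb R^n\to\mathbb R^n$ and $\sigma:[0,T]\times\mathbb R^n\to\mathbb R^{n\times d}$ are BUC, and Lipschitz in $x$ uniformly in $t$.

**(H2)** The functions $f$ and $g$ are BUC. We put $M=\|g\|+T\|f\|$.

**(H3)** The costs $c$ and $\chi$ are continuous, bounded below by some $k>0$, and subadditive in the impulse. For some modulus $\varpi$,
$$
|\log c(t,\xi)-\log c(s,\xi)|\le\varpi(|t-s|),\qquad|\log\chi(t,\eta)-\log\chi(s,\eta)|\le\varpi(|t-s|).
$$

**(H4)** For all $x,\xi,\eta$, we have $g(x+\xi)-c(T,\xi)\le g(x)\le g(x+\eta)+\chi(T,\eta)$.

The last part of (H3) holds for uniformly continuous costs. It also holds for *product costs*
$$
c(t,\xi)=p(t)c_0(\xi),\qquad\chi(t,\eta)=q(t)\chi_0(\eta),\qquad p,q\in C([0,T];(0,\infty)).\tag{2.1}
$$
We say that **(S)** holds at time $t$ if (1.3) holds at $t$, either as written or with $(\mathcal U,c)$ and $(\mathcal V,\chi)$ exchanged. This is not a standing assumption.

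The operators in (1.6) are $\mathcal LV=\langle b,\nabla V\rangle+\frac12\operatorname{tr}(\sigma\sigma^*\nabla^2V)$ and
$$
H^c_{\sup}V(t,x)=\sup_{\xi\in\mathcal U}[V(t,x+\xi)-c(t,\xi)],\qquad H^\chi_{\inf}V(t,x)=\inf_{\eta\in\mathcal V}[V(t,x+\eta)+\chi(t,\eta)].
$$
Giving priority to player I leads instead to
$$
\min\Big\{\max\big[-\partial_tV-\mathcal LV-f,\ V-H^\chi_{\inf}V\big],\ V-H^c_{\sup}V\Big\}=0,\qquad V(T,\cdot)=g.\tag{2.2}
$$

**Definition 1.** A bounded continuous function $V$ is a *viscosity subsolution* of (1.6) if $V(T,\cdot)\le g$ and the following holds. Whenever $\varphi\in C^{1,2}$ and $V-\varphi$ has a local maximum at a point of $[0,T)\times\mathbb R^n$, the left side of (1.6) is $\le0$ there, with the derivatives of $V$ replaced by those of $\varphi$. *Supersolutions* are defined with minima and reversed inequalities. A *solution* is both. The same definitions apply to (2.2).

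Let $Y^{t,x}$ be the diffusion without impulses, and set
$$
P_{t,s}\phi(x)=\mathbb E\Big[\int_t^sf(r,Y_r^{t,x})\,dr+\phi(Y_s^{t,x})\Big].
$$
We use the standard estimates
$$
\mathbb E|Y^{t,x}_s-Y^{t,y}_s|\le e^{C(s-t)}|x-y|,\qquad\mathbb E\sup_{t\le r\le s}|Y^{t,x}_r-x|^4\le C(s-t)^2.\tag{2.3}
$$
We also use two standard facts about the linear equation
$$
-\partial_tV-\mathcal LV-f=0.\tag{2.4}
$$
First, if $\phi$ is BUC, then $(t,x)\mapsto P_{t,s}\phi(x)$ is a BUC viscosity solution for $t<s$. Second, on a time strip, a bounded continuous subsolution lies below a bounded continuous supersolution if it does so at the final time. This is the comparison argument of [6, Section 8], applied on large balls after adding a small multiple of $e^{C(T-t)}(1+|x|^2)$ to the supersolution.

## 3 The stochastic differential game problem

### 3.1 Setting of the problem

Let $W$ be a $d$-dimensional Brownian motion with completed filtration $(\mathcal F_s)$.

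**Definition 2.** An *admissible control* of player I on $[t,T]$ is a list $u=(\tau_m,\xi_m)_{m\ge1}$. The $\tau_m$ are nondecreasing stopping times with values in $[t,T]\cup\{+\infty\}$, each $\xi_m$ is $\mathcal U$-valued and $\mathcal F_{\tau_m}$-measurable, and
$$
\mathbb E\sum_{\tau_m\le T}c(\tau_m,\xi_m)<\infty.
$$
These controls form the set $\mathcal U_{t,T}$. The set $\mathcal V_{t,T}$ is defined in the same way.

Admissible controls have finitely many impulses almost surely. Hence (1.1) has a unique solution and (1.2) is finite. An impulse is *executed* if the priority rule does not cancel it.

**Definition 3.** A map $\alpha:\mathcal V_{t,T}\to\mathcal U_{t,T}$ is a *nonanticipative strategy* if the following holds for every $[t,T]$-valued stopping time $\tau$. When $v$ and $v'$ have almost surely the same impulses on $[t,\tau)$, so do $\alpha(v)$ and $\alpha(v')$. These maps form the set $\mathcal A_{t,T}$. The corresponding set for player II is $\mathcal B_{t,T}$.

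The lower and upper values are
$$
V^-(t,x)=\inf_{\beta\in\mathcal B_{t,T}}\sup_{u\in\mathcal U_{t,T}}J(t,x,u,\beta(u)),\qquad V^+(t,x)=\sup_{\alpha\in\mathcal A_{t,T}}\inf_{v\in\mathcal V_{t,T}}J(t,x,\alpha(v),v).
$$
The game *has a value* if $V^-=V^+$ everywhere.

**Definition 4.** The game is *well posed* if:

1. it has a value $V$, which is BUC and is the same whichever player has priority;
2. $V$ is the unique bounded continuous viscosity solution of (1.6), and also of (2.2);
3. for every $\varepsilon>0$, each player can guarantee $V$ to within $\varepsilon$ by a feedback rule that acts only on a finite deterministic grid of times.

### 3.2 Preliminary results

Let $|\delta|\le1$. For a BUC function $\phi$ on $\mathbb R^n$, put
$$
\mathcal M_t^\delta\phi=\max\Big\{\phi,\ \sup_{\xi}\big[\phi(\cdot+\xi)-e^{\delta}c(t,\xi)\big]\Big\},\qquad
\mathcal N_t^\delta\phi=\min\Big\{\phi,\ \inf_{\eta}\big[\phi(\cdot+\eta)+e^{-\delta}\chi(t,\eta)\big]\Big\}.
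$$
Let $\mathcal K_t^\delta$ be the set of BUC functions $\phi$ such that, for all $x,\xi,\eta$,
$$
\phi(x+\xi)-\phi(x)\le e^\delta c(t,\xi),\qquad\phi(x)-\phi(x+\eta)\le e^{-\delta}\chi(t,\eta).\tag{3.1}
$$
For $\epsilon>0$ we also use the convolutions
$$
\phi^\epsilon(x)=\sup_y\Big[\phi(y)-\frac{|x-y|^2}{2\epsilon}\Big],\qquad\phi_\epsilon(x)=\inf_y\Big[\phi(y)+\frac{|x-y|^2}{2\epsilon}\Big].
$$

**Lemma 1.** (i) *These four operators are monotone, are nonexpansive for $\|\cdot\|$, and fix the constants. They preserve every modulus of continuity and every set $\mathcal K_s^\delta$.*

(ii) *The operator $\mathcal M_t^\delta\mathcal N_t^\delta$ takes values in $\mathcal K_t^\delta$ and fixes each element of that set. Moreover, $\mathcal N_t^\delta\phi\le\mathcal M_t^\delta\mathcal N_t^\delta\phi\le\mathcal M_t^\delta\phi$.*

*Proof.* Each operator is monotone, maps $0$ to $0$, and commutes with translations and with the addition of constants. It is therefore nonexpansive and preserves every inequality of the form $\phi(\cdot+z)\le\phi+a$. This proves (i).

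By subadditivity, $\mathcal N_t^\delta\phi$ satisfies the second inequality of (3.1). Applying $\mathcal M_t^\delta$ preserves that inequality and produces the first. The other assertions follow from the definitions. $\square$

These are the only properties of $\mathcal M_t^\delta\mathcal N_t^\delta$ that we use. They are symmetric in the two players.

## 4 The value functions

### 4.1 Dynamic programming on a grid and continuity in time

For $j\ge1$, let $h=T/j$ and $t_i=ih$. Define $w=w^{j,\delta}$ backward in time by
$$
w(T)=e^{-|\delta|}g,\qquad w(t)=P_{t,t_{i+1}}w(t_{i+1})\ \ \text{for }t_i<t<t_{i+1},\qquad w(t_i)=\mathcal M_{t_i}^\delta\mathcal N_{t_i}^\delta\,w(t_i+).\tag{4.1}
$$
Here $w(t)=w(t,\cdot)$, and $w(t+)$ is the right limit in time, with $w(T+)=w(T)$. By (H4) and Lemma 1, $|w|\le M$ and $w(t_i)\in\mathcal K_{t_i}^\delta$ for every $i$.

For $t\le s$, we measure the rise of the costs by
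$$
\lambda(t,s)=\sup_{r\in[t,s],\ \xi,\ \eta}\ \max\Big\{\log\frac{c(s,\xi)}{c(r,\xi)},\ \log\frac{\chi(s,\eta)}{\chi(r,\eta)}\Big\}\ \in\ [0,\varpi(s-t)].
$$

**Lemma 2.** *There are a modulus $\omega$ and a constant $C$, independent of $j$ and $\delta$, such that*
$$
|w(t,x)-w(s,y)|\le\omega(|t-s|+|x-y|+h).\tag{4.2}
$$
*Moreover, if $t\le s$ and $s$ is a grid time, then*
$$
\max\big\{w(t)^\epsilon-w(s)^\epsilon,\ \ w(s)_\epsilon-w(t)_\epsilon\big\}\le C(1+\epsilon^{-1})(s-t)+2M\lambda(t,s).\tag{4.3}
$$

*Proof.* **Step 1.** Suppose that $f$ and $g$ are Lipschitz in $x$. By (2.3),
$$
\operatorname{Lip}(P_{t,s}\phi)\le e^{C(s-t)}\big(\operatorname{Lip}\phi+(s-t)\operatorname{Lip}f\big).
$$
Together with Lemma 1, this bounds $\operatorname{Lip}w(t)$ uniformly in $t,j,\delta$.

Replacing $(f,g)$ by $(\tilde f,\tilde g)$ in (4.1) changes $w$ by at most $\|g-\tilde g\|+T\|f-\tilde f\|$. Uniform approximation by Lipschitz functions therefore gives a common spatial modulus $\omega_1$ in the general case.

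**Step 2.** Put $\lambda=\lambda(t,s)$ and $\phi=(w(s)^\epsilon)_\epsilon$. Then
$$
w(s)\le\phi,\qquad\phi^\epsilon\le w(s)^\epsilon,\qquad|\phi|\le M,\qquad\phi\in\mathcal K_s^\delta.
$$
The infimum defining $\phi(x)$ is attained at some $y$ with $|x-y|\le2\sqrt{M\epsilon}$. For every $x'$,
$$
\phi(x')\le\phi(x)+\frac{|x'-y|^2-|x-y|^2}{2\epsilon}.
$$
Since $b,\sigma,f$ are bounded, the function $\psi=e^{-\lambda}\phi$ therefore satisfies
$$
P_{r,r'}\psi\le\psi+C(1+\epsilon^{-1})(r'-r).
$$
Also $|\psi-\phi|\le M\lambda$, and $\psi\in\mathcal K_r^\delta$ for all $r\in[t,s]$. Backward induction in (4.1), using Lemma 1(ii), gives
$$
w(r)\le\psi+M\lambda+C(1+\epsilon^{-1})(s-r),\qquad r\in[t,s].
$$
Taking $r=t$ and applying the sup-convolution proves the first bound in (4.3). The second is symmetric.

**Step 3.** Both convolutions of $w(t)$ are within $\omega_1(2\sqrt{M\epsilon})$ of $w(t)$. Optimizing (4.3) over $\epsilon$ thus bounds $\|w(t)-w(s)\|$ by a fixed modulus of $s-t$, when $s\ge t$ is a grid time. For general $t\le s$, compare both functions with $w$ at the first grid time $\ge s$. This gives (4.2). $\square$

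Put $\kappa_j=\omega(2h)$ and $\delta_j=\varpi(h)+6\kappa_j/k$. Both tend to $0$, and we consider only those $j$ with $\delta_j\le1$. Define
$$
\underline w_j=w^{j,\delta_j},\qquad\overline w_j=w^{j,-\delta_j}.
$$
Thus $\underline w_j$ is computed with costs slightly unfavourable to player I, and $\overline w_j$ with costs slightly unfavourable to player II. Let $w_j$ denote either function. Then
$$
\|w_j(t+)-w_j(t)\|\le\kappa_j,\qquad\underline w_j\le H^\chi_{\inf}\underline w_j-\kappa_j,\qquad\overline w_j\ge H^c_{\sup}\overline w_j+\kappa_j.\tag{4.4}
$$
The first bound follows from (4.2). For the second, comparison with the next grid time gives
$$
\underline w_j(t,x)-\underline w_j(t,x+\eta)\le2\kappa_j+e^{\varpi(h)-\delta_j}\chi(t,\eta)\le\chi(t,\eta)-\kappa_j.
$$
The third is symmetric. The last two bounds also hold for the right limits $w_j(t+)$.

The same comparison shows that, as $j\to\infty$,
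$$
w_j(t,x+\xi)-w_j(t,x)\le c(t,\xi)+o(1),\qquad w_j(t,x)-w_j(t,x+\eta)\le\chi(t,\eta)+o(1).\tag{4.5}
$$
The errors are uniform in $t,x,\xi,\eta$, because only costs below $2M$ need to be checked.

**Lemma 3.** *Let $t<T$, and let $(x_j)$ be a sequence indexed by an infinite set of integers. If*
$$
\liminf_j\,(w_j-H^c_{\sup}w_j)(t,x_j)>0,
$$
*then there is a constant $C$ such that, for all small $a\ge0$ and all large $j$,*
$$
w_j(t,x_j)\le P_{t,t+a}[w_j(t+a)](x_j)+Ca^2.
$$
*If $\liminf_j(H^\chi_{\inf}w_j-w_j)(t,x_j)>0$, the reverse inequality holds with $-Ca^2$.*

*Proof.* Let $\varrho>0$. Suppose that $w_j(t_i,y)>w_j(t_i+,y)$ for some $t_i\in[t,t+\varrho]$ and some $y$ with $|y-x_j|\le\varrho$. By Lemma 1(ii), some $\xi$ satisfies
$$
2M\ge w_j(t_i+,y+\xi)-w_j(t_i+,y)>e^{-\delta_j-\varpi(\varrho)}c(t,\xi).
$$
By (4.2), this implies
$$
(w_j-H^c_{\sup}w_j)(t,x_j)\le2\omega(2\varrho+h)+2M\big(e^{\delta_j+\varpi(\varrho)}-1\big).
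$$
We fix $\varrho$ so small that this is impossible for large $j$.

Let $Y=Y^{t,x_j}$. The process $w_j(r,Y_r)+\int_t^rf(r',Y_{r'})\,dr'$ is a martingale plus its jumps at grid times. For $a\le\varrho$, these jumps are nonnegative on $[t,t+a]$ until $Y$ leaves the ball $B(x_j,\varrho)$. By (2.3), the probability of leaving before $t+a$ is $O(a^2)$. Optional stopping proves the first assertion. The second is symmetric. $\square$

### 4.2 Bounds for the value functions

**Proposition 1.** *Whichever player has priority,*
$$
\underline w_j-M\delta_j\ \le\ V^\pm\ \le\ \overline w_j+M\delta_j.
$$
*Player I can guarantee the lower bound, and player II the upper bound, by feedback rules on the grid.*

*Proof.* We prove the lower bound, writing $w=\underline w_j$. The upper bound is symmetric.

**Step 1.** Suppose that $t_i<T$ and $w(t_i,y)>w(t_i+,y)$. By Lemma 1(ii), and because $\delta_j>0$, some $\xi$ satisfies
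$$
w(t_i+,y+\xi)-c(t_i,\xi)>w(t_i,y).
$$
Choose the first such $\xi$ in a fixed countable dense subset of $\mathcal U$. This choice is Borel in $y$ and costs at most $2M$. The rule of player I is to order this impulse at $t_i$ when $X_{t_i-}=y$, and to do nothing otherwise.

Let player I follow the rule against some $v\in\mathcal V_{t,T}$. Let $\Pi_s$ be the running gain plus the net impulse payments received by player I on $[t,s]$. Set
$$
Z_s=w(s+,X_s)+\Pi_s,\qquad Z_{t-}=w(t,x).
$$
Call the grid times and the action times of $v$ *event times*. Between consecutive event times, $Z$ is a martingale. At an event time $s$ there are three cases.

* Impulses of player II are executed. By (4.4), the jump of $Z$ is at least $\kappa_j+w(s+,X_{s-})-w(s,X_{s-})\ge0$.
* The impulse of player I is executed. The jump is positive by the choice of $\xi$.
* No impulse is executed. Then player I has ordered none, so $w(s+,X_{s-})\ge w(s,X_{s-})$.

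There are finitely many event times almost surely, and $\sup_s|Z_s|$ is integrable. Optional stopping at successive event times and dominated convergence give $\mathbb EZ_T\ge w(t,x)$. Hence $J\ge w(t,x)-M\delta_j$. The rule is a nonanticipative strategy, so $V^+$ satisfies the lower bound.

**Step 2.** Given $\beta\in\mathcal B_{t,T}$, build a control $u$ one grid time after another. If $u^i$ is the part already built before $t_i$, apply the rule at $t_i$ to the state $X_{t_i-}$ generated by $(u^i,\beta(u^i))$.

The final control $u$ agrees with $u^i$ before $t_i$. Therefore $\beta(u)$ agrees with $\beta(u^i)$ before $t_i$. It follows that $u$ obeys the rule against $\beta(u)$. Step 1 gives $J(t,x,u,\beta(u))\ge w(t,x)-M\delta_j$, which is the bound for $V^-$. $\square$

## 5 Hamilton–Jacobi–Bellman–Isaacs equation

**Proposition 2.** *Every supersolution of (1.6) or (2.2) lies above $\underline w_j-M\delta_j$. Every subsolution of either equation lies below $\overline w_j+M\delta_j$.*

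*Proof.* Let $Z$ be a supersolution of either equation. Wherever a test function $\varphi$ touches $Z$ from below, we have
$$
\text{either}\quad Z\ge H^\chi_{\inf}Z,\qquad\text{or both}\quad Z\ge H^c_{\sup}Z\ \text{ and }\ -\partial_t\varphi-\mathcal L\varphi-f\ge0.\tag{5.1}
$$
Put $w=\underline w_j-M\delta_j$, so that $Z(T)\ge w(T)$. Assume that $Z(t_{i+1})\ge w(t_{i+1})$. On $Q=[t_i,t_{i+1}]\times\mathbb R^n$, let $\hat w(t)=P_{t,t_{i+1}}w(t_{i+1})$. By (4.4), $H^\chi_{\inf}\hat w\ge\hat w+\kappa_j$.

**Step 1.** Suppose that $m=\sup_Q(\hat w-Z)>0$, and let $m'=(m-\kappa_j)^+<m$. Then
$$
H^\chi_{\inf}Z\ge H^\chi_{\inf}\hat w-m\ge\hat w-m'.
$$
By (5.1), $Z$ is a supersolution of (2.4) on the relatively open set $\{Z<\hat w-m'\}$. Hence $\min(Z,\hat w-m')$ is a supersolution of (2.4) in the whole strip. It equals $\hat w-m'$ at time $t_{i+1}$. Linear comparison gives $Z\ge\hat w-m'$, a contradiction. Thus $Z\ge\hat w$ on $Q$.

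**Step 2.** By Step 1 and (5.1),
$$
Z\ge\min\{\hat w+\kappa_j,\ H^c_{\sup}\hat w\}
$$
wherever $Z$ can be touched from below. Such points are dense and the right side is lower semicontinuous, so the inequality holds on all of $Q$.

At time $t_i$ we have $w\le\hat w+\kappa_j$ and $w\le\max\{\hat w,H^c_{\sup}\hat w\}$. Therefore $Z(t_i)\ge w(t_i)$, and backward induction applies.

Subsolutions of either equation satisfy the mirror image of (5.1), and the argument for them is symmetric. $\square$

**Proposition 3.** *The game is well posed if*
$$
\limsup_{j\to\infty}\ \sup_{[0,T]\times\mathbb R^n}(\overline w_j-\underline w_j)\le0.\tag{5.2}
$$

*Proof.* By Proposition 1, both approximations converge uniformly to $V^-=V^+=:V$, under either priority rule. The feedback rules of that proposition are $\varepsilon$-optimal for large $j$. By (4.2) and (4.5), $V$ is BUC and
$$
H^c_{\sup}V\le V\le H^\chi_{\inf}V.
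$$

Suppose that $V>H^c_{\sup}V$ at $(t,x)$, with $t<T$. Lemma 3 with $x_j=x$ gives
$$
V(t,x)\le P_{t,t+a}[V(t+a)](x)+Ca^2.
$$
Itô's formula for a test function, together with (2.3), gives the subsolution inequality for (2.4) at $(t,x)$. In the same way, the supersolution inequality holds wherever $V<H^\chi_{\inf}V$. So $V$ solves both (1.6) and (2.2). Uniqueness follows from Proposition 2. $\square$

## 6 Uniqueness of the solution and existence of the value

In Sections 6.1 and 6.2 we suppose that (5.2) fails and derive consequences. Section 6.3 turns them into a contradiction.

### 6.1 Comparison at two different times

After passing to a subsequence, there are $\gamma>0$ and times $s_j\to t_*$ such that
$$
\sup_x(\overline w_j-\underline w_j)(s_j,x)\ge(2+2T)\gamma.
$$
Let $\omega_f$ be a modulus of continuity of $f$, and let $C_0$ be a Lipschitz constant of $b$ and $\sigma$. Fix $\epsilon>0$ so small that
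$$
\omega_f(2\sqrt{M\epsilon})+(1+C_0)^2\,\omega(2\sqrt{M\epsilon})\le\gamma/2.\tag{6.1}
$$
From now on, constants may depend on $\epsilon$. For $t,s\in[0,T]$ and $\mu\in[\frac12,2]$, set
$$
G_j(t,s,\mu)=\sup_{x,y}\Big[\overline w_j(t,x)-\mu\,\underline w_j(s,y)-\frac{|x-y|^2}{2\epsilon}\Big].\tag{6.2}
$$
By (4.2) and the Arzelà–Ascoli argument, a further subsequence of $G_j$ converges uniformly to a continuous function $G$. We keep this subsequence. The function $G$ is $M$-Lipschitz in $\mu$. The function $\Delta(t)=G(t,t,1)$ satisfies
$$
\Delta(t_*)\ge(2+2T)\gamma,\qquad\Delta(T)\le\omega(2\sqrt{M\epsilon})\le\gamma.\tag{6.3}
$$

We can write
$$
G_j(t,s,\mu)=\sup\big[\overline w_j(t)^\epsilon-\mu\,\underline w_j(s)\big]=\sup\big[\overline w_j(t)-\mu\,\underline w_j(s)_{\mu\epsilon}\big].
$$
Apply (4.3) in each time variable and let $j\to\infty$. Rounding an end time up to the grid adds at most $\varpi(h)$ to $\lambda$. We obtain a constant $L$ such that, for $t\le t'$ and $s\le s'$,
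$$
G(t,s,\mu)\le G(t',s',\mu)+L\big[(t'-t)+\lambda(t,t')+(s'-s)+\lambda(s,s')\big].\tag{6.4}
$$

A sequence $(x_j,y_j)$, indexed by any further subsequence, is *maximizing* at $(t,s,\mu)$ if the bracket in (6.2) tends to $G(t,s,\mu)$ along it. Such sequences always exist. We call a maximizing sequence

* *I-free* if $\liminf_j(\overline w_j-H^c_{\sup}\overline w_j)(t,x_j)>0$;
* *II-free* if $\liminf_j(H^\chi_{\inf}\underline w_j-\underline w_j)(s,y_j)>0$.

Both properties pass to subsequences.

**Lemma 4.** *There are $\varrho_0>0$ and $L'$ with the following property. Let $t,s<T$ and $|t-s|+|\mu-1|\le\varrho_0$. If some maximizing sequence at $(t,s,\mu)$ is both I-free and II-free, then, for $a,a'\ge0$ tending to $0$,*
$$
G(t,s,\mu)\le G(t+a,s+a',\mu)+\gamma\min(a,a')+L'|a-a'|+o(a+a').\tag{6.5}
$$

*Proof.* Put $d_j=x_j-y_j$. Comparing $(x_j,y_j)$ with $(y_j,y_j)$ gives
$$
\frac{|d_j|^2}{2\epsilon}\le\overline w_j(t,x_j)-\overline w_j(t,y_j)+o(1).
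$$
Hence $\limsup_j|d_j|\le2\sqrt{M\epsilon}$ and $\limsup_j|d_j|^2/(2\epsilon)\le\omega(2\sqrt{M\epsilon})$. Set
$$
B_j=f(t,x_j)-\mu f(s,y_j)+\frac1\epsilon\langle d_j,\,b(t,x_j)-b(s,y_j)\rangle+\frac1{2\epsilon}|\sigma(t,x_j)-\sigma(s,y_j)|^2.
$$
By (6.1), the upper limit of this expression is at most $\gamma/2$ when $s$ is replaced by $t$ and $\mu$ by $1$. Since $b,\sigma,f$ are BUC, we can choose $\varrho_0$, independently of the sequence, so that $\limsup_jB_j\le\gamma$.

Let $Y_r$ and $Y'_r$, $r\ge0$, be the uncontrolled diffusions started from $(t,x_j)$ and $(s,y_j)$. We index them by elapsed time and drive them by the same Brownian motion. Apply Lemma 3 at both starting points, and then (6.2) at $(t+a,s+a',\mu)$. This bounds $G(t,s,\mu)-G(t+a,s+a',\mu)$ by
$$
\limsup_j\mathbb E\Big[\int_0^af(t+r,Y_r)\,dr-\mu\int_0^{a'}f(s+r,Y'_r)\,dr+\frac{|Y_a-Y'_{a'}|^2-|d_j|^2}{2\epsilon}\Big]+O(a^2+a'^2).
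$$
By Itô's formula, the interval $[0,\min(a,a')]$ contributes $B_j\min(a,a')+o(a+a')$, uniformly in $j$. On the remaining interval only one diffusion moves. That interval contributes at most $L'|a-a'|$, because $b,\sigma,f$ and $d_j$ are bounded. $\square$

Only impulses of moderate cost will matter. Put
$$
\mathcal U_0=\{\xi\in\mathcal U:\min_tc(t,\xi)\le2M+1\},\qquad\mathcal V_0=\{\eta\in\mathcal V:\min_t\chi(t,\eta)\le2M+1\}.
$$

Suppose that a maximizing sequence is not I-free. By (4.5), along a subsequence there are $\xi_j\in\mathcal U_0$ with
$$
\overline w_j(t,x_j+\xi_j)-\overline w_j(t,x_j)=c(t,\xi_j)+o(1).\tag{6.6}
$$
Translate both $x_j$ and $y_j$ by $\xi_j$. By (4.5), the bracket in (6.2) increases by at least
$$
c(t,\xi_j)-\mu c(s,\xi_j)-o(1).\tag{6.7}
$$

Suppose instead that the sequence is not II-free. Along a subsequence there are $\eta_j\in\mathcal V_0$ with
$$
\underline w_j(s,y_j)-\underline w_j(s,y_j+\eta_j)=\chi(s,\eta_j)+o(1).\tag{6.8}
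$$
Translating both points by $\eta_j$ increases the bracket by at least
$$
\mu\chi(s,\eta_j)-\chi(t,\eta_j)-o(1).\tag{6.9}
$$

**Definition 5.** A triple $(t,s,\mu)$ is *separating* if there is $\varrho>1$ such that
$$
c(t,\xi)\ge\varrho\,\mu\,c(s,\xi)\quad\text{and}\quad\mu\,\chi(s,\eta)\ge\varrho\,\chi(t,\eta)\qquad\text{for all }\xi\in\mathcal U_0,\ \eta\in\mathcal V_0.
$$
A time $t<T$ is *contested* if no maximizing sequence at $(t,t,1)$ is both I-free and II-free.

At a separating triple, (6.7) and (6.9) would have positive lower limits, which contradicts maximality. Every maximizing sequence at such a triple is therefore I-free and II-free. **Thus (6.5) holds at every separating triple with $t,s<T$ and $|t-s|+|\mu-1|\le\varrho_0$.**

**Lemma 5.** *Let $t$ be contested.*

1. *Condition (S) fails at $t$.*
2. *If $c=p(t)$ and $\chi=q(t)$ do not depend on the impulse, then $p(t)=q(t)$.*
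3. *For product costs (2.1), there are $C,k_1,k_2>0$ such that, for all small $a>0$,*
$$
\Delta(t)-\Delta(t+a)\le Ca+\min\big\{k_1\,(p(t+a)-p(t)),\ k_2\,(q(t+a)-q(t))\big\}.
$$

*Proof.* **Step 1.** At $(t,t,1)$, the quantities (6.7) and (6.9) are $o(1)$. So the translations above produce maximizing sequences again. In each translation, the increments of $\overline w_j$ and of $\underline w_j$ agree up to $o(1)$.

A translation (6.6) raises $\overline w_j$ by at least $k-o(1)$. Starting from a sequence that is not I-free, we thus reach an I-free one after at most $2M/k$ such translations. By subadditivity and (4.5), the sum of these translations still satisfies (6.6). The same reasoning applies to player II and (6.8).

In particular, there is a II-free maximizing sequence $z^0$. Since $t$ is contested, $z^0$ is not I-free. A single translation $\xi_j^1$ satisfying (6.6) therefore leads to an I-free sequence $z^1$. This sequence is not II-free, so a translation $\eta^1_j$ satisfying (6.8) leads to a II-free sequence $z^2$. The construction continues for any finite number of steps.

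**Step 2.** Let $x_j$ be the first component of $z^0$. The first three translations give
$$
\overline w_j(t,x_j+\xi^1_j+\eta^1_j+\xi^2_j)-\overline w_j(t,x_j)=c(t,\xi_j^1)-\chi(t,\eta^1_j)+c(t,\xi_j^2)+o(1).
$$
Under (1.3), this contradicts (4.5). Starting from $z^1$ excludes the mirror condition. This proves 1.

For fixed costs, $2m$ translations change $\overline w_j$ by $m(p(t)-q(t))+o(1)$. Since $m$ is arbitrary and $|\overline w_j|\le M$, assertion 2 follows.

**Step 3.** Write $z^0=(x_j,y_j)$, $d_j=x_j-y_j$ and $\xi_j=\xi_j^1$. We may assume that $c_0(\xi_j)\to k_1\in(0,\infty)$. Then
$$
\overline w_j(t,x_j+\xi_j)-\underline w_j(t,y_j)-\frac{|d_j|^2}{2\epsilon}\ \longrightarrow\ \Delta(t)+k_1p(t).
$$
Lemma 3 applies to $\overline w_j$ at $x_j+\xi_j$, because $z^1$ is I-free. It applies to $\underline w_j$ at $y_j$, because $z^0$ is II-free.

Let $Y$ and $Y'$ start from these two points at time $t$, again indexed by elapsed time. By (4.5) and (6.2),
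$$
\overline w_j(t+a,Y_a)-\underline w_j(t+a,Y'_a)\le\Delta(t+a)+k_1p(t+a)+\frac{|Y_a-\xi_j-Y'_a|^2}{2\epsilon}+o(1).
$$
Moreover, $\mathbb E|Y_a-\xi_j-Y'_a|^2\le|d_j|^2+Ca$. Taking expectations and letting $j\to\infty$ gives
$$
\Delta(t)+k_1p(t)\le\Delta(t+a)+k_1p(t+a)+Ca.
$$
For $q$, argue in the same way with the first component of $z^1$ and the second component of $z^2$. $\square$

### 6.2 Shifting time

The costs need not be differentiable, so we allow a change of the time variable.

**Definition 6.** A *clock* is a pair $(E,\ell)$, with $E\subset[0,T]$ closed and $\ell:[0,T]\to\mathbb R$ continuous, such that for some $C$
$$
\ell(t')-\ell(t)\ge t'-t\quad(t\le t'),\qquad\lambda(t,t')\le C\,(\ell(t')-\ell(t))\quad(t\le t',\ t'\in E).
$$
We write $S=\ell(E)$ and $\zeta=\ell^{-1}$. The function $\zeta$ is increasing and $1$-Lipschitz.

A point $\theta_0\in S$ is a *drift point* if there is a Lipschitz function $m$ with the following two properties.

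1. The point $\theta_0$ is a density point of $S$ and a Lebesgue point of $\zeta'$ and $m'$.
2. Let $\iota\in(0,1)$, let $a>0$ be small enough (depending on $\iota$), and put $z=\iota a$. Then one of the two families
$$
\big(\zeta(\theta+z),\ \zeta(\theta),\ e^{m(\theta+z)-m(\theta)}\big),\qquad\big(\zeta(\theta),\ \zeta(\theta+z),\ e^{m(\theta)-m(\theta+z)}\big)\tag{6.10}
$$
consists of separating triples as $\theta$ runs through
$$
S'=\{\theta\in[\theta_0,\theta_0+a-z]:\ \theta\in S,\ \theta+z\in S\}.
$$

**Lemma 6.** *Let $\Phi=\Delta\circ\zeta+\gamma\zeta$. At every drift point $\theta_0$,*
$$
\liminf_{\theta_1\downarrow\theta_0,\ \theta_1\in S}\ \frac{\Phi(\theta_1)-\Phi(\theta_0)}{\theta_1-\theta_0}\ge0.
$$

*Proof.* Fix $\iota$, and let $\theta_1=\theta_0+a\in S$ with $a$ small. The constants $C_1,C_2$ below do not depend on $a$ or $\iota$.

The set $S'$ is compact. By the density property, its complement in $[\theta_0,\theta_1-z]$ has measure $o(a)$. So $\theta_-=\min S'$ and $\theta_+=\max S'$ satisfy
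$$
\theta_--\theta_0=o(a),\qquad\theta_1-\theta_+=z+o(a).
$$
For $\theta\in S'$, let $F(\theta)$ be the value of $G$ at the separating triple in (6.10). For small $a$, these triples satisfy $|t-s|+|\mu-1|\le\min(\varrho_0,\frac12)$. Extend $F$ to $[\theta_-,\theta_+]$ by affine interpolation on the gaps of $S'$.

**Step 1.** By (6.4) and the definition of a clock, $F(\theta)+C_1\theta$ is nondecreasing on $S'$ for a suitable $C_1$. It is then nondecreasing on $[\theta_-,\theta_+]$. Hence $F'\ge-C_1$ almost everywhere, and
$$
F(\theta_-)-F(\theta_+)\le-\int_{\theta_-}^{\theta_+}F'(\theta)\,d\theta.
$$

Almost every $\theta\in S'$ is a limit from the right of points of $S'$. It is also a point of differentiability of $F$, $\zeta$, $m$, $\zeta(\cdot+z)$ and $m(\cdot+z)$. At such a point, (6.5) and the Lipschitz continuity of $G$ in $\mu$ give
$$
-F'(\theta)\le\gamma\zeta'(\theta)+L'\,|\zeta'(\theta+z)-\zeta'(\theta)|+2M\,|m'(\theta+z)-m'(\theta)|.
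$$
Since $\theta_0$ is a Lebesgue point, the last two terms have integral $o(a)$. The gaps of $S'$ also contribute at most $o(a)$. Therefore
$$
F(\theta_-)\le F(\theta_+)+\gamma\,(\zeta(\theta_1)-\zeta(\theta_0))+o(a).
$$

**Step 2.** The points $\theta_-$, $\theta_-+z$ and $\theta_1$ belong to $S$. So (6.4) and the Lipschitz continuity in $\mu$ give
$$
\Delta(\zeta(\theta_0))\le F(\theta_-)+C_2z+o(a),\qquad F(\theta_+)\le\Delta(\zeta(\theta_1))+C_2z+o(a).
$$
Adding the three inequalities yields $\Phi(\theta_0)\le\Phi(\theta_1)+2C_2\iota a+o(a)$. Let $a\to0$, and then $\iota\to0$. $\square$

**Proposition 4.** *Let $\Psi(t)=\Delta(t)+2\gamma t$ and*
$$
R=\{t<T:\ \Psi(s)<\Psi(t)\text{ for all }s\in(t,T]\}.
$$

1. *The set $\Psi(R)$ contains a nondegenerate interval.*
2. *Every time in $R$ is contested. For product costs, $R\subset A$.*
3. *If $(E,\ell)$ is a clock and almost every point of $\ell(R\cap E)$ is a drift point, then $\Psi(R\cap E)$ is Lebesgue-null.*

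*Proof.* 1. By (6.3), $\Psi(t_*)>\Psi(T)$. For each $y\in(\Psi(T),\Psi(t_*)]$, the last time at which $\Psi=y$ belongs to $R$.

2. If $t$ is not contested, then (6.5) with $a=a'$ gives $\Psi(t+a)\ge\Psi(t)+\gamma a+o(a)$. So $t\notin R$. If $t\in R$, then $\Delta(t)-\Delta(t+a)>0$. For product costs, assertion 3 of Lemma 5 then gives $D_+p(t)\ge-C/k_1$ and $D_+q(t)\ge-C/k_2$.

3. For $\theta<\theta'$ in $\ell(R\cap E)$, the definition of $R$ and (6.4) give
$$
0<\Psi(\zeta(\theta))-\Psi(\zeta(\theta'))\le C(\theta'-\theta).
$$
So $\Psi\circ\zeta$ agrees on $\ell(R\cap E)$ with a Lipschitz function $\tilde\Psi$ on $\mathbb R$.

Almost every point of $\ell(R\cap E)$ is a drift point, a limit from the right of points of that set, and a point of differentiability of $\tilde\Psi$. At such a point, $\tilde\Psi'\le0$ by the last display, and $\tilde\Psi'\ge0$ by Lemma 6. A Lipschitz function maps null sets, and the set where its derivative vanishes, to null sets. This proves 3. $\square$

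### 6.3 The existence and uniqueness theorems

Our first theorem uses two further assumptions.

**(H5)** There is $\Lambda\ge0$ such that $e^{-\Lambda t}c(t,\xi)$ and $e^{-\Lambda t}\chi(t,\eta)$ are nonincreasing in $t$, for all $\xi$ and $\eta$.

**(H6)** For almost every $t$, either (S) holds at $t$ or the following holds. The right derivatives
$$
\dot c(t,\xi)=\partial_t^+\log c(t,\xi),\qquad\dot\chi(t,\eta)=\partial^+_t\log\chi(t,\eta)
$$
exist, the difference quotients converge uniformly on $\mathcal U_0$ and $\mathcal V_0$, and some $\bar r\in\mathbb R$ satisfies
$$
\inf_{\mathcal U_0}\dot c(t,\cdot)>\bar r>\sup_{\mathcal V_0}\dot\chi(t,\cdot)\qquad\text{or}\qquad\sup_{\mathcal U_0}\dot c(t,\cdot)<\bar r<\inf_{\mathcal V_0}\dot\chi(t,\cdot).\tag{6.11}
$$

No uniformity in $t$ is required, and the alternative that holds may change with $t$.

**Theorem 1.** *Under (H1)–(H6), the game is well posed.*

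*Proof.* Suppose that (5.2) fails. By (H5), $E=[0,T]$ and $\ell(t)=t$ form a clock.

Let $t_0\in(0,T)$ satisfy the second alternative of (H6), and put $m(\theta)=\bar r\theta$. For $z=\iota a$ and $t_0\le\theta\le t_0+a-z$,
$$
\log\frac{c(\theta+z,\xi)}{e^{\bar rz}\,c(\theta,\xi)}=(\dot c(t_0,\xi)-\bar r)z+o(a),\qquad
\log\frac{e^{\bar rz}\,\chi(\theta,\eta)}{\chi(\theta+z,\eta)}=(\bar r-\dot\chi(t_0,\eta))z+o(a).
$$
The errors are uniform in $\theta$, $\xi\in\mathcal U_0$ and $\eta\in\mathcal V_0$. For small $a$, the first case of (6.11) therefore makes the first family in (6.10) separating. The second case does the same for the second family. So $t_0$ is a drift point.

By Proposition 4 and Lemma 5, (S) fails on $R$. Hence almost every point of $R$ is a drift point. Assertions 1 and 3 of Proposition 4 now contradict each other. So (5.2) holds, and Proposition 3 applies. $\square$

**Remark 1.** If (S) holds at every time, there is no contested time, and (H5) is not needed. This recovers the existence of the value in [5, 8] for data satisfying (H1)–(H4).

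We now turn to product costs with no regularity in time beyond continuity. A *game with profiles $(p,q)$* is any game satisfying (H1)–(H4) and (2.1). The dimensions, the cones, $c_0$, $\chi_0$ and the data $b,\sigma,f,g$ are otherwise arbitrary. The measure $\nu$ in (1.5) may be infinite. We call it *absolutely continuous* if it vanishes on Lebesgue-null sets.

**Theorem 2.** *Let $p,q$ be positive and continuous. Suppose that $\nu$ is absolutely continuous, or that $p/q$ is strictly monotone on each interval of a finite partition of $[0,T]$. Then every game with profiles $(p,q)$ is well posed.*

*Proof.* **Step 1.** For an integer $N\ge1$, define the continuous nondecreasing functions
$$
p_N(t)=\min_{s\in[t,T]}(p(s)+Ns),\qquad q_N(t)=\min_{s\in[t,T]}(q(s)+Ns).
$$
Put
$$
\ell_N(t)=t+p_N(t)+q_N(t),\qquad E_N=\{t:\ p_N(t)=p(t)+Nt,\ \ q_N(t)=q(t)+Nt\}.
$$
The sets $E_N$ are closed, and their union is $A\cup\{T\}$.

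If $t\le r\le t'$ and $t'\in E_N$, then
$$
p(t')-p(r)\le p_N(t')-p_N(r)\le\ell_N(t')-\ell_N(t).
$$
The same holds for $q$. Since $p$ and $q$ are bounded away from zero, $(E_N,\ell_N)$ is a clock.

Write $S_N=\ell_N(E_N)$ and $\zeta=\ell_N^{-1}$. The functions
$$
\hat p=p_N\circ\zeta-N\zeta,\qquad\hat q=q_N\circ\zeta-N\zeta
$$
are Lipschitz and bounded away from zero. On $S_N$ they equal $p\circ\zeta$ and $q\circ\zeta$. They also satisfy
$$
\theta=(2N+1)\zeta(\theta)+\hat p(\theta)+\hat q(\theta).\tag{6.12}
$$
Let $\Gamma(t)=(t,p(t),q(t))$. By (6.12), $\Gamma\circ\zeta$ is bi-Lipschitz on $S_N$. Hence, for a Borel set $B$,
$$
\nu(B)=0\iff\{\theta\in S_N:\ (\hat p/\hat q)(\theta)\in B\}\text{ is null for every }N.\tag{6.13}
$$
A Lipschitz function maps its critical set to a null set, and its derivative vanishes almost everywhere on the preimage of a null set. So (6.13) gives
$$
\nu\text{ is absolutely continuous}\iff(\hat p/\hat q)'\ne0\text{ a.e. on }S_N,\text{ for every }N.\tag{6.14}
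$$

**Step 2.** Take $m=\frac12\log(\hat p\hat q)$. For $t,s\in E_N$ and $\mu=e^{m(\ell_N(t))-m(\ell_N(s))}$,
$$
\frac{c(t,\xi)}{\mu\,c(s,\xi)}=\frac{\mu\,\chi(s,\eta)}{\chi(t,\eta)}=\Big(\frac{p(t)/q(t)}{p(s)/q(s)}\Big)^{1/2}.
$$
Thus one of the families (6.10) is separating as soon as $(\hat p/\hat q)(\theta+z)-(\hat p/\hat q)(\theta)$ has a constant strict sign on $S'$.

For small $a$, this holds if $(\hat p/\hat q)'(\theta_0)$ exists and is nonzero. It also holds if $p/q$ is strictly monotone near $\zeta(\theta_0)$. Under either hypothesis of the theorem, almost every point of $S_N$ is therefore a drift point.

**Step 3.** Suppose that (5.2) fails. By Proposition 4, $R\subset\bigcup_NE_N$, and each $\Psi(R\cap E_N)$ is null. This is impossible, because $\Psi(R)$ contains an interval. Proposition 3 completes the proof. $\square$

## 7 Necessary conditions and examples

**Theorem 3.** *Let $\mathcal U$ and $\mathcal V$ each contain a nonzero vector. Let $c(t,\xi)=p(t)$ and $\chi(t,\eta)=q(t)$, with $p,q$ positive and continuous. The following are equivalent:*

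1. *$\nu(\{1\})=0$;*
2. *the game is well posed for all $b,\sigma,f,g$ satisfying (H1), (H2) and (H4);*
3. *the game has a value for all such data.*

*If they fail, then $V^+(0,0)>V^-(0,0)$ for some smooth time-independent $f,g$, with $b=0$ and $\sigma=\varepsilon I$, for every sufficiently small $\varepsilon\ge0$.*

*Proof.* **Step 1.** Assume 1, and suppose that (5.2) fails. By Lemma 5 and Proposition 4, $R\subset A\cap\{p=q\}$. By (6.13), each set $\ell_N(R\cap E_N)$ is null. Assertion 3 of Proposition 4 then shows that $\Psi(R)$ is null, a contradiction. So 1 implies 2. Clearly 2 implies 3.

**Step 2.** Now let $\nu(\{1\})>0$. For some $N\ge2$, the closed set $Z=E_{N-1}\cap\{p=q\}$ satisfies $\mathcal H^1(\Gamma(Z))>0$. Define
$$
K(t)=\min_{s\in[t,T]}\big[\min(p,q)(s)+Ns\big],\qquad D(t)=K(t)-Nt,
$$
and let $I_p=\{D=p\}$ and $I_q=\{D=q\}$. Then $D\le\min(p,q)$, with equality at $T$. The function $K$ is continuous and nondecreasing. It is locally constant outside $I_p\cup I_q$, so this set carries the measure $dK$.

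We have $Z\subset I_p\cap I_q$. For $t<s$ in $Z$,
$$
K(s)-K(t)=p(s)-p(t)+N(s-t)\ge s-t.
$$
Hence $\Gamma(Z)$ is a Lipschitz image of $K(Z)$. So $K(Z)$ has positive Lebesgue measure, and
$$
dK(I_p\cap I_q)\ge dK(Z)>0.\tag{7.1}
$$

Choose $e\in\mathbb R^n$ that is orthogonal to neither cone, and put
$$
\phi(x)=\sin^2\langle e,x\rangle,\qquad f=N\phi,\qquad g=D(T)\phi,\qquad b=\sigma=0.
$$
Assumption (H4) holds. From any state, one impulse takes player I to $\{\phi=1\}$, and one impulse takes player II to $\{\phi=0\}$. These impulses can be chosen measurably. We start the game at $(0,0)$.

Fix $\varepsilon'>0$. Choose $a_l>0$, $l\ge1$, so that $K$ increases by at most $2^{-l}\varepsilon'$ on every interval of length $a_l$.

**Step 3.** We define a strategy for player I. Let $0=s_1<s_2<\cdots$ consist of $0$ and the times at which impulses of player II are executed. After $s_l$, player I waits for the first time $\tau\in I_p$ with $\tau\ge s_l+a_l$, if there is one. If no impulse of player II has been executed in $(s_l,\tau)$, she orders at $\tau$ an impulse from $X_{\tau-}$ to $\{\phi=1\}$.

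Each decision depends only on the strict past, so the strategy is nonanticipative. It uses at most one impulse more than the opponent, so the resulting controls are admissible.

An executed impulse at $\tau$ starts a stay in $\{\phi=1\}$. The stay ends at $\tau'=s_{l+1}$, or at $\tau'=T$ if there is no $s_{l+1}$. Player I pays $p(\tau)=D(\tau)$ and earns $N(\tau'-\tau)$. At the end of the stay she receives either $q(\tau')\ge D(\tau')$ or the terminal payoff $D(T)$. The stay thus yields at least $K(\tau')-K(\tau)$. All other terms of her payoff are nonnegative.

The stays cover $I_p\setminus\bigcup_l[s_l,s_l+a_l]$. Therefore
$$
V^+(0,0)\ge dK(I_p)-\varepsilon'.
$$

**Step 4.** Subtracting the payoff from $K(T)=NT+D(T)$ gives a payoff of the same form for player II, with $1-\phi$ in place of $\phi$. Let him use the same strategy, with $I_q$ in place of $I_p$. The $s_l$ are now just the times of the executed impulses of player I.

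He starts in $\{\phi=0\}$, so his first stay $[0,\tau']$ costs nothing and yields at least $K(\tau')$. His total is therefore at least $K(0)+dK(I_q)-\varepsilon'$. This gives
$$
V^-(0,0)\le dK([0,T])-dK(I_q)+\varepsilon'.
$$
Let $\varepsilon'\to0$. Since $dK$ is carried by $I_p\cup I_q$, Step 3 and (7.1) give
$$
V^+(0,0)-V^-(0,0)\ge dK(I_p\cap I_q)>0.
$$
So 3 implies 1.

Finally, taking $\sigma=\varepsilon I$ adds $\varepsilon W$ to the state. This changes $J$ by $O(\varepsilon)$, uniformly in the controls, so the gap persists for small $\varepsilon$. $\square$

**Corollary 1.** *Let $p,q$ be positive and continuous.*

1. *If $\nu(\{r_0\})>0$ for some $r_0$, then some game with profiles $(p,q)$ has no value.*
2. *Suppose that $p/q$ is monotone on each interval of a finite partition of $[0,T]$. Then every game with profiles $(p,q)$ has a value if and only if $p/q$ is constant on no nondegenerate interval. In that case all these games are well posed.*

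*Proof.* For 1, take $c_0\equiv1$ and $\chi_0\equiv r_0$, and apply Theorem 3 to $(p,r_0q)$.

In 2, sufficiency is Theorem 2. Conversely, let $p/q=r_0$ on $[s_1,s_2]$, with $s_1<s_2$. For large $N$ we have $p_N(s_1)<p_N(s_2)$. Each value $y$ strictly between these two numbers is taken by $p_N$ for the last time at some $t\in(s_1,s_2)$. At that time, $y=p(t)+Nt$ and $D_+p(t)\ge-N$. Since $q=p/r_0$ near $t$, we get $t\in A$.

A linear image of $\Gamma(A\cap(s_1,s_2))$ therefore contains an interval. Hence $\nu(\{r_0\})>0$, and 1 applies. $\square$

**Example 1 (discounting).** Let $p=e^{-r_1t}$ and $q=e^{-r_2t}$. By Corollary 1, all games with these profiles have a value if and only if $r_1\ne r_2$. An arbitrarily small difference between the discount rates thus gives a value for all cones and all subadditive costs allowed by (H3).

**Example 2 (the direction of time).** Let $T=1$ and $\mathcal U=\mathcal V=\mathbb R$. Let $Z$ be the ternary Cantor set and $F$ the Cantor function. Consider fixed costs with $p=q+\operatorname{dist}(\cdot,Z)$. Condition (1.3) holds at every time outside the null set $Z$.

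* If $q=2-F$, then (H5) holds. By Theorem 1, the game is well posed for all data.
* If $q=1+F$, then $A=[0,1)$ and $q(Z)=[1,2]$. So $\nu(\{1\})>0$, and by Theorem 3 the value fails to exist for some smooth data.

The two pairs of costs are time reversals of each other. In particular, (H5) cannot be omitted from Theorem 1.

**Example 3 (monotone or Lipschitz fixed costs).** Suppose that each of $p,q$ is nonincreasing or Lipschitz. Then $A$ has full Lebesgue measure, and $\Gamma$ is bi-Lipschitz on each $E_N$. For nontrivial cones, Theorem 3 says that the value exists for all data if and only if $\{p=q\}$ is Lebesgue-null.

**Example 4 (a rough profile).** Suppose that $q$ is Lipschitz and $A$ is Lebesgue-null. Then $\zeta'=0$ and $\hat q'=0$ almost everywhere on $S_N$. By (6.12), $\hat p'=1$ almost everywhere on $S_N$. So $\nu$ is absolutely continuous by (6.14), and every game with profiles $(p,q)$ is well posed.

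This applies when $\log p$ is a typical Brownian path, fixed in advance and known to both players. Indeed, the law of the iterated logarithm and Fubini's theorem give $D_+p=-\infty$ at almost every time.

## References

[1] P. Azimzadeh, A zero-sum stochastic differential game with impulses, precommitment, and unrestricted cost functions, Appl. Math. Optim., 79 (2019), pp. 483–514.

[2] G. Barles, H. M. Soner and P. E. Souganidis, Front propagation and phase field theory, SIAM J. Control Optim., 31 (1993), pp. 439–469.

[3] A. Basu and Ł. Stettner, Zero-sum Markov games with impulse controls, SIAM J. Control Optim., 58 (2020), pp. 580–604.

[4] S. Biton, P. Cardaliaguet and O. Ley, Nonfattening condition for the generalized evolution by mean curvature and applications, Interfaces Free Bound., 10 (2008), pp. 1–14.

[5] A. Cosso, Stochastic differential games involving impulse controls and double-obstacle quasi-variational inequalities, SIAM J. Control Optim., 51 (2013), pp. 2102–2131.

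[6] M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc., 27 (1992), pp. 1–67.

[7] B. Djehiche, S. Hamadène and M.-A. Morlais, Viscosity solutions of systems of variational inequalities with interconnected bilateral obstacles, arXiv:1211.4991.

[8] B. El Asri and S. Mazid, Zero-sum stochastic differential game in finite horizon involving impulse controls, arXiv:1706.08880.

[9] W. H. Fleming and P. E. Souganidis, On the existence of value functions of two-player, zero-sum stochastic differential games, Indiana Univ. Math. J., 38 (1989), pp. 293–314.

[10] K. Ishii, Viscosity solutions of nonlinear second order elliptic PDEs associated with impulse control problems, Funkcial. Ekvac., 36 (1993), pp. 123–141.

[11] J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert spaces, Israel J. Math., 55 (1986), pp. 257–266.

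[12] M. Perninge, Probabilistic representation for viscosity solutions to double-obstacle quasi-variational inequalities, arXiv:2409.04207.

[13] M. Perninge, Zero-sum stochastic differential games of impulse control with random intervention costs, arXiv:2505.07666.

[14] S. Saks, Theory of the Integral, 2nd ed., Monografie Matematyczne 7, Warsaw–Lwów, 1937.

[15] S. Tang and J. Yong, Finite horizon stochastic optimal switching and impulse controls with a viscosity solution approach, Stochastics Stochastics Rep., 45 (1993), pp. 145–176.

[16] J. Yong, Zero-sum differential games involving impulse controls, Appl. Math. Optim., 29 (1994), pp. 243–261.
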